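\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[a4paper, total={6.5in, 8.5in}]{geometry}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{conjecture}[theorem]{Conjecture}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\trdeg}{\operatorname{trdeg}}
\newcommand{\loss}{\operatorname{loss}}
\newcommand{\sym}{\operatorname{sym}}

\title{A sharp pinned distance theorem for typical norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The pinned form of the Erd\H{o}s distinct distances problem asks how many distances must be seen from some single point of an $n$-point set. We answer this for typical norms on $\R^d$, $d\geq 2$, up to the constant in the second-order term. For all norms outside a meagre set and all sufficiently large $n$, every set of $n$ points contains a point with at least $n-2n^{2/3}$ distinct distances to the set. Conversely, for every norm and all sufficiently large $n$, we construct $n$ points none of which has more than $n-\frac{1}{70}n^{2/3}$. This proves, in a sharp form, a conjecture of Dewar, Frankl, Mansfield, Nixon, Passant and Warren.

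We also deduce that, in a typical norm, every fixed connected graph $G=(V,E)$ has $\Omega(n^{|V|-1})$ distinct edge-length vectors on any $n$ points. This is best possible up to the constant.
\end{abstract}

\section{Introduction}

In this paper we study the distances from a single point of a finite set, measured in a typical norm. We refer to a norm $\|\cdot\|$ on $\R^d$ as a \emph{$d$-norm}. For a finite set $P\subset\R^d$ and a \emph{pin} $x\in P$, we write
\[
\Delta_x(P):=\big\{\|x-y\| : y\in P\big\}.
\]
This set includes the distance $0$, so its size can be as large as $|P|$. The following is the pinned variant of the distinct distances problem of Erd\H{o}s \cite{Erdos}.

\begin{problem}\label{prob:pinned}
Given a $d$-norm, how large must $\max_{x\in P}|\Delta_x(P)|$ be for a set $P$ of $n$ points?
\end{problem}

In the Euclidean plane the integer grid has only $O(n/\sqrt{\log n})$ distances altogether. Guth and Katz \cite{GK} came within a factor of $\sqrt{\log n}$ of this for the unpinned problem, but their proof does not produce a pin. The record for Problem~\ref{prob:pinned} was for a long time the exponent $0.8641\ldots$ of Katz and Tardos \cite{KT}. A recent preprint \cite{OpenAI} gives $n^{1-\varepsilon}$ for every fixed $\varepsilon>0$.

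\subsection{Pinned distances in typical norms}

The unit balls of $d$-norms form a Baire space under the Hausdorff metric. A statement holds for \emph{most} $d$-norms, or for a \emph{typical} one, if the exceptions form a meagre set. Matou\v{s}ek \cite{Matousek} discovered that typical norms allow very few repeated distances, and his work was sharpened as follows.

\begin{theorem}[Alon, Buci\'c and Sauermann \cite{ABS}]\label{thm:ABS}
Let $d\geq2$. For most $d$-norms, any $n$ points span at most $\frac d2 n\log n$ unit distances and at least $(1-o(1))n$ distinct distances.
\end{theorem}

Both estimates are asymptotically tight, the first by a construction of Greilhuber, Schildkraut and Tidor \cite{GST} and the second by an arithmetic progression. See Alon and Pinchasi \cite{AP} for sets that are required to be $d$-dimensional.

Problem~\ref{prob:pinned} for typical norms was taken up by Dewar, Frankl, Mansfield, Nixon, Passant and Warren \cite{DFMNPW}. From the unit distance bound they deduced that some pin has $\Omega(n/\log^2 n)$ distances, and their colouring argument in fact gives $\Omega(n/\log n)$. Since the logarithm in the unit distance bound is necessary, a linear bound needs a different approach. They conjectured that the truth is as large as it could be.

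\begin{conjecture}[{\cite[Conjecture 6.3]{DFMNPW}}]\label{conj:pinned}
For most $d$-norms, every $n$-point set has a pin $x$ with $|\Delta_x(P)|=(1-o(1))n$.
\end{conjecture}

Our first main result proves this conjecture with a power saving that is uniform in the norm. In particular it gives a new proof of the second half of Theorem~\ref{thm:ABS}.

\begin{theorem}\label{thm:main}
For each $d\geq 2$ there is $n_0(d)$ such that the following holds for most $d$-norms. Every set $P\subset\R^d$ of $n\geq n_0(d)$ points contains a point $x$ with
\[
|\Delta_x(P)|\geq n-2n^{2/3}.
\]
\end{theorem}

An arithmetic progression has $n$ distances from either endpoint, and in a typical norm one might expect the error term to be an artefact of the proof. Our second main result shows that it is not.

\begin{theorem}\label{thm:tight}
There is an absolute constant $n_1$ such that, for every $d$-norm with $d\geq2$ and every $n\geq n_1$, some set $P\subset\R^d$ of $n$ points satisfies
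\[
|\Delta_x(P)|\leq n-\tfrac1{70}\,n^{2/3}\qquad\text{for all }x\in P.
\]
\end{theorem}

Thus for most $d$-norms with $d\geq2$, the answer to Problem~\ref{prob:pinned} is $n-\Theta(n^{2/3})$.

\subsection{Averaging over a set of pins}

Two points with midpoint $x$ are equally far from $x$ in every norm. Let $\sym(x)$ be the number of unordered pairs of distinct points of $P$ with midpoint $x$. Then $n-\sym(x)$ counts the vectors $y-x$, for $y\in P$, up to sign. The remaining coincidences at $x$ are measured by
\[
\loss(x):=n-\sym(x)-|\Delta_x(P)|\geq 0 .
\]
Theorem~\ref{thm:main} is a consequence of the following estimate for an arbitrary set of pins.

\begin{theorem}\label{thm:average}
Let $d\geq2$. For most $d$-norms, every set $P\subset\R^d$ of $n\geq2$ points and every set $X\subseteq P$ of $t\geq1$ points satisfy
\[
\sum_{x\in X}\loss(x)\leq \tfrac32\, n\sqrt t+O\Big(\big(n^{5/6}t^{2/3}+n\big)\log^4 n\Big),
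\]
where the implied constant depends only on $d$.
\end{theorem}

The term $n\sqrt t$ has the right order for every $t$ and every norm (Remark~\ref{rem:cross}). It also explains the exponent $2/3$. The $t$ leftmost points of $P$ each have $\sym(x)<t$, their average loss is about $n/\sqrt t$ at worst, and these two quantities balance at $t=n^{2/3}$.

\subsection{The graphical Erd\H{o}s problem}

For a graph $G=(V,E)$, the \emph{measurement map} $f_{\|\cdot\|,G}$ sends a realisation $p:V\to\R^d$ to its vector of edge lengths $(\|p(v)-p(w)\|)_{vw\in E}$. It is shown in \cite[Theorem 1.22]{DFMNPW} that, for connected $G$ and most norms, this map takes $\Omega\big((n/\log^2n)^{|V|-1}\big)$ values on $P^V$. It is also observed there that Conjecture~\ref{conj:pinned} would remove the logarithms. Theorem~\ref{thm:average} does this with an explicit constant.

\begin{corollary}\label{cor:graphs}
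Let $d\geq2$. For most $d$-norms, every connected graph $G=(V,E)$ with maximum degree $\Delta_G$ and every set $P\subset\R^d$ of $n$ points satisfy
\[
\Big|f_{\|\cdot\|,G}\big(P^V\big)\Big|\geq (1-o(1))\,2^{\Delta_G}\Big(\frac n2\Big)^{|V|-1},
\]
where the $o(1)$ term tends to $0$ as $n\to\infty$ at a rate depending only on $G$ and $d$.
\end{corollary}

An arithmetic progression gives at most $|V|n^{|V|-1}$ edge-length vectors, and at most $n^{|V|-1}$ when $G$ is a star. So the order of magnitude is tight for every connected graph, and for stars the constant is tight too.

\subsection{Layout of paper}

In Section~\ref{sec:generic} we isolate the one property of typical norms that we use, namely that $k$ pairwise non-parallel unit vectors have transcendence degree at least $k$. This is a reformulation of the perturbation method of \cite{Matousek,ABS}. We then prove Theorems~\ref{thm:average} and~\ref{thm:main} and Corollary~\ref{cor:graphs}, assuming two propositions about isosceles triangles. The first says that each point can be given a polylogarithmic list of directions so that every isosceles triangle has a leg whose direction is listed at one of its ends. The second deals with legs that lie on very rich lines.

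These propositions are the core of the paper, and are proved in Section~\ref{sec:key} using valuations. Monomial valuations with rationally independent weights were used by Adiprasito and Buci\'c \cite{AB} to bound unit distances in typical $\ell_p$ norms. We combine them with the heavy path idea of Sleator and Tarjan \cite{SleatorTarjan}, and with a variant of the edge-isoperimetric inequality for grids \cite{BL} that underlies \cite{ABS}. Theorem~\ref{thm:tight} is proved in Section~\ref{sec:tight}, and Section~\ref{sec:conclude} contains some open questions.

\subsection{Notation and terminology}

Throughout, $d\geq2$ is fixed, $P\subset\R^d$ has $n\geq2$ points, and logarithms are to base $2$. The notations $A\ll B$ and $A=O(B)$ mean the same thing, with a constant depending only on $d$ unless we say otherwise. We write $p_i$ for the $i$-th coordinate of $p$. The field generated by a set of vectors is the subfield of $\R$ generated by their coordinates, and $\trdeg$ is transcendence degree over $\Q$.

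A \emph{direction} is a one-dimensional subspace of $\R^d$. The direction of a pair $pq$ of distinct points is the span of $p-q$. An \emph{isosceles triple} $(x;y,z)$ consists of three non-collinear points of $P$ with $\|x-y\|=\|x-z\|$, and its \emph{legs} are the pairs $xy$ and $xz$.

\section{Pinned distances in generic norms}\label{sec:generic}

\subsection{Generic norm preliminaries}

\begin{definition}
A $d$-norm is \emph{generic} if, for every $k$, any $k$ pairwise non-parallel unit vectors generate a field of transcendence degree at least $k$.
\end{definition}

We prove Theorems~\ref{thm:main} and~\ref{thm:average} and Corollary~\ref{cor:graphs} for every generic norm. This suffices by the next result, whose proof follows the polytope perturbation argument of \cite{ABS}.

\begin{prop}\label{prop:generic}
Most $d$-norms are generic.
\end{prop}

\begin{proof}
Write $|\cdot|$ for Euclidean length. Fix $k\geq 1$, a rational $\eta>0$, and a real algebraic set $Y\subset(\R^d)^k$, defined over $\Q$, each point of which generates a field of transcendence degree less than $k$. Let $\mathcal A$ be the set of unit balls whose boundary contains vectors $u_1,\dots,u_k$ with $(u_1,\dots,u_k)\in Y$ and $|u_i\pm u_j|\geq\eta$ for all $i\neq j$.

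There are countably many such sets $\mathcal A$. They cover the non-generic norms, since we may take $Y$ to be the common zero set of all rational polynomials vanishing at an offending tuple. Convergence of unit balls implies locally uniform convergence of norms, so $\mathcal A$ is closed. It remains to show that $\mathcal A$ has empty interior. Strictly convex unit balls are dense (consider $\|\cdot\|+\varepsilon|\cdot|$), so it is enough to approximate a strictly convex unit ball $B$ by unit balls outside $\mathcal A$.

Enumerate the non-zero vectors of $\Q^d$ as $a_1,a_2,\dots$, and let $h_j=\max_{x\in B}a_j\cdot x$. For each $N$, choose algebraically independent numbers $b_{N,1},\dots,b_{N,N}$ with $h_j\leq b_{N,j}\leq(1+1/N)h_j$, and put
\[
B_N:=\big\{x\in\R^d : |a_j\cdot x|\leq b_{N,j}\text{ for all }j\leq N\big\}.
\]
For large $N$ these are unit balls, and $B_N\to B$.

Suppose that $B_N\in\mathcal A$, as witnessed by $u_1,\dots,u_k$. Each $u_i$ satisfies $|a_j\cdot u_i|=b_{N,j}$ for some $j=j(i)$, so $b_{N,j(i)}$ lies in the field generated by $u_1,\dots,u_k$. This field has transcendence degree less than $k$, so the indices $j(i)$ cannot all be different. After changing signs, we obtain two boundary points of $B_N$, at least $\eta$ apart, whose midpoint is also on the boundary. If this happened for infinitely many $N$, then $B$ would have two such points as well, contrary to strict convexity.
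\end{proof}

\begin{definition}
A \emph{system of lists} of size $M$ assigns to each $p\in P$ a set $D(p)$ of at most $M$ directions. A pair $pq$ is \emph{marked} if its direction lies in $D(p)\cup D(q)$.
\end{definition}

The following two propositions are proved in Section~\ref{sec:key}.

\begin{prop}\label{prop:lists}
For a generic norm, there is a system of lists of size $O(\log^4n)$ which marks at least one leg of every isosceles triple.
\end{prop}

This gives no control when the marked leg lies on a line containing very many points. In that situation we want to mark the other leg instead.

\begin{prop}\label{prop:rich}
Let the norm be generic and let $\mathcal R$ be a finite non-empty set of lines. Then there are a system of lists of size $O(\log^3n)$ and a set $S^*$ of at most $2d|\mathcal R|$ directions with the following property. The number of isosceles triples $(x;y,z)$ such that $x$ and $z$ span a line of $\mathcal R$, while $xy$ is unmarked and has direction outside $S^*$, is
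\[
O\Big(\log^3n\sum_{\ell\in\mathcal R}|\ell\cap P|\Big).
\]
\end{prop}

\subsection{Proof of Theorem \ref{thm:average}}

We use the following form of the Szemer\'edi--Trotter theorem, which extends from the plane to $\R^d$ by generic projection.

\begin{theorem}[Szemer\'edi and Trotter \cite{ST}]\label{thm:ST}
Given $t$ points in $\R^d$ and an integer $r\geq2$, the number of lines containing at least $r$ of the points is $O(t^2/r^3+t/r)$.
\end{theorem}

Call a line \emph{rich} if it contains at least $2\sqrt n$ points of $P$. List the rich lines as $\ell_1,\ell_2,\dots$ so that the numbers $w_i:=|\ell_i\cap P|$ are non-increasing.

\begin{lemma}\label{lem:richlines}
Let $X\subseteq P$ have $t$ points, and let $c_i$ be the number of points of $X\cap\ell_i$ that lie on some $\ell_j$ with $j<i$. Then
\[
\sum_i w_i\leq\tfrac32n\qquad\text{and}\qquad\sum_i w_ic_i\leq\tfrac32n\sqrt t.
\]
\end{lemma}

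\begin{proof}
The first $k$ rich lines cover at least $\sum_{i\leq k}w_i-\binom k2$ points of $P$. For $k=\lceil\sqrt n\rceil$ this would exceed $n$. So there are fewer than $\sqrt n$ rich lines, and $\sum_iw_i\leq n+n/2$.

Fix $k$, and let $\deg(x)$ count the lines among $\ell_1,\dots,\ell_k$ that pass through $x$. Two lines share at most one point, so $\sum_x\deg(x)(\deg(x)-1)\leq k^2$. By the Cauchy--Schwarz inequality,
\[
\sum_{i\leq k}c_i=\sum_{x\in X}\max\{\deg(x)-1,0\}\leq k\sqrt t.
\]
Set $w_k=0$ beyond the last rich line. Summation by parts gives
\[
\sum_iw_ic_i=\sum_k(w_k-w_{k+1})\sum_{i\leq k}c_i\leq\sqrt t\sum_kk(w_k-w_{k+1})=\sqrt t\sum_iw_i.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:average}]
Fix a generic norm, and call the points of $X$ pins. Put
\[
K:=\big\lceil t^{2/3}n^{-1/6}\big\rceil,\qquad T:=2n^{5/6}t^{-1/3},\qquad Z:=n^{5/6}t^{2/3}+n.
\]
If a pin $x$ lies on a rich line, let $\ell_x$ be the first rich line through it. If moreover $|\ell_x\cap P|\geq T$, we say that $x$ is \emph{anchored}, with \emph{anchor} $\ell_x$. By Lemma~\ref{lem:richlines}, the number $k$ of distinct anchors is at most $3n/(2T)\leq n^{1/6}t^{1/3}$. Using $t\leq n$, we see that
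\begin{equation}\label{eq:parameters}
tT,\quad nK,\quad t\sqrt n,\quad \frac{t^2\sqrt n}{K^2},\quad \frac{kt\sqrt n}{K}\qquad\text{are all at most }2Z.
\end{equation}
A line that is not rich is \emph{crowded} if it contains more than $K$ pins, and \emph{ordinary} otherwise.

Fix the lists given by Proposition~\ref{prop:lists}. For each pin $x$, we define four subsets of $P\setminus\{x\}$:
\begin{itemize}
\item $W_1(x)$ consists of the points on rich lines through $x$, other than the anchor of $x$ if it has one;
\item $W_2(x)$ consists of the points on crowded lines through $x$;
\item $W_3(x)$ consists of the points $y$ such that $xy$ spans an ordinary line and is marked;
\item $W_4(x)$ is empty unless $x$ is anchored, in which case it consists of the points $y$ such that $xy$ spans an ordinary line and $\|x-y\|=\|x-z\|$ for some $z\in\ell_x\cap P$.
\end{itemize}
Let $W(x)$ be their union. Every isosceles triple $(x;y,z)$ has $y$ or $z$ in $W(x)$. Indeed, if neither is in $W_1(x)\cup W_2(x)$, then either both legs span ordinary lines and $W_3(x)$ applies, or exactly one leg spans the anchor and $W_4(x)$ applies. Hence two distinct points of $P\setminus W(x)$ at the same distance from $x$ are collinear with $x$, and so have midpoint $x$. It follows that $|\Delta_x(P)|\geq n-|W(x)|-\sym(x)$, that is,
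\begin{equation}\label{eq:loss}
\loss(x)\leq|W(x)|.
\end{equation}

By Lemma~\ref{lem:richlines} we have $\sum_x|W_1(x)|\leq\frac32n\sqrt t+tT$, where the last term accounts for the line $\ell_x$ when $x$ is not anchored.

By Theorem~\ref{thm:ST} and a dyadic decomposition, there are $O(t^2/K^2+t\log n)$ incidences between pins and crowded lines. Each contributes at most $2\sqrt n$ points, so $\sum_x|W_2(x)|\ll Z\log n$ by \eqref{eq:parameters}.

Next consider the pairs $(x,y)$ with $y\in W_3(x)$. A pin $x$ and a direction in $D(x)$ leave at most $2\sqrt n$ choices for $y$. A point $y$ and a direction in $D(y)$ leave at most $K$ choices for $x$. Therefore $\sum_x|W_3(x)|\ll(t\sqrt n+nK)\log^4n\ll Z\log^4n$.

To bound the last sum, we apply Proposition~\ref{prop:rich} to small groups of anchors. We may assume that $k\geq1$.

\begin{claim}
The anchors can be partitioned into at most $2K$ groups, each of size at most $\lceil k/K\rceil$, so that every ordinary line contains $O(\log n)$ pins with anchors in any one group.
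\end{claim}

\begin{proof}
Put each anchor into one of $K$ classes, uniformly and independently at random. An ordinary line contains at most $K$ pins. The anchored ones have distinct anchors, since two pins with the same anchor span a rich line. So the probability that $h$ of these anchors fall into a common class is at most $K\binom KhK^{-h}\leq K/h!$. Only the at most $n^2$ lines spanned by $P$ matter, and $K\leq n$. For $h=\lceil3\log n\rceil+2$ we have $h!>n^3$, so some outcome avoids all these events. Now cut each class into as few groups of size at most $\lceil k/K\rceil$ as possible. This produces at most $2K$ groups.
\end{proof}

Let $\mathcal R$ be one of the groups and let $X_{\mathcal R}$ be the set of pins with anchor in $\mathcal R$. Let $D_{\mathcal R}$ and $S^*$ be the lists and directions given by Proposition~\ref{prop:rich}. Each pair $(x,y)$ with $x\in X_{\mathcal R}$ and $y\in W_4(x)$ extends to an isosceles triple $(x;y,z)$ in which $x$ and $z$ span a line of $\mathcal R$. We count these pairs according to the direction of $xy$.
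\begin{itemize}
\item Those with direction in $S^*\cup D_{\mathcal R}(x)$ number $O\big(|X_{\mathcal R}|\sqrt n\,(k/K+\log^3n)\big)$.
\item Those with direction in $D_{\mathcal R}(y)$ number $O(n\log^4n)$, by the claim.
\item The rest number $O\big(\log^3n\sum_{\ell\in\mathcal R}|\ell\cap P|\big)$, by Proposition~\ref{prop:rich}.
\end{itemize}
Summing over the groups, and using Lemma~\ref{lem:richlines} and \eqref{eq:parameters}, we get
\[
\sum_{x\in X}|W_4(x)|\ll t\sqrt n\Big(\frac kK+\log^3n\Big)+Kn\log^4n+n\log^3n\ll Z\log^4n.
\]
The theorem follows from \eqref{eq:loss} and the four estimates.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:graphs}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Order $P$ by the values of a linear functional that is injective on $P$. Let $X$ consist of the first $t=\lceil1.3\,n^{2/3}\rceil$ points. A pair with midpoint $x$ is determined by its earlier member, which precedes $x$. So the $i$-th point has $\sym(x)\leq i-1$. By Theorem~\ref{thm:average},
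\[
\frac1t\sum_{x\in X}\big(n-|\Delta_x(P)|\big)\leq\frac{t-1}2+\frac{3n}{2\sqrt t}+O\big(n^{11/18}\log^4n\big)\leq1.97\,n^{2/3}+O\big(n^{11/18}\log^4n\big).
\]
This is at most $2n^{2/3}$ once $n$ is large in terms of $d$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:graphs}]
Let $P'$ be the set of points with loss at most $n^{3/4}\log^2n$. Theorem~\ref{thm:average} with $X=P$ gives $|P\setminus P'|\ll n^{3/4}\log^2n$. For each $x\in P$, choose a set $R(x)\subseteq P'$ containing exactly one point at each distance from $x$ that is attained in $P'$. Then $|R(x)|\geq|\Delta_x(P)|-o(n)$. Since $\sym(x)\leq n/2$, we have $|R(x)|\geq(1/2-o(1))n$ for all $x\in P'$. By Theorem~\ref{thm:main}, some $x_0\in P$ has $|R(x_0)|\geq(1-o(1))n$.

Take a breadth-first spanning tree of $G$ rooted at a vertex $v_0$ of degree $\Delta_G$. Consider the realisations $p$ with $p(v_0)=x_0$ and with $p(w)\in R(p(v))$ whenever $w$ is a child of $v$. The lengths of the tree edges determine such a realisation, one vertex at a time. There are at least $(1-o(1))n$ choices for each of the $\Delta_G$ children of the root, and at least $(1/2-o(1))n$ choices for each of the remaining $|V|-1-\Delta_G$ vertices. Multiplying these gives the result.
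\end{proof}

\section{Proofs of Propositions \ref{prop:lists} and \ref{prop:rich}}\label{sec:key}

\subsection{Valuations and lists}

By a \emph{valuation} we mean a map $\nu:\R\to\R\cup\{\infty\}$, infinite only at $0$, such that $\nu(ab)=\nu(a)+\nu(b)$ and $\nu(a+b)\geq\min\{\nu(a),\nu(b)\}$. It follows that $\nu(-a)=\nu(a)$, and that the inequality is an equality whenever $\nu(a)\neq\nu(b)$. We say that $\nu$ is \emph{trivial} on a subfield $F$ if it vanishes on $F\setminus\{0\}$. For a vector $w$ we put $\nu(w):=\min_i\nu(w_i)$. The same rules then hold for sums and scalar multiples of vectors.

The following fact is standard; see \cite[Chapters 2 and 3]{EP}.

\begin{lemma}\label{lem:valuation}
Let $\xi_1,\dots,\xi_k\in\R$ be algebraically independent over a subfield $F\subset\R$, and let $\lambda_1,\dots,\lambda_k\in\R$. Then there is a valuation $\nu$, trivial on $F$, with $\nu(\xi_i)=\lambda_i$ for all $i$.
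\end{lemma}

\begin{proof}
Extend $\xi_1,\dots,\xi_k$ to a transcendence basis of $\R$ over $F$. Give $\xi_i$ weight $\lambda_i$ and the other basis elements weight $0$. Assigning to each polynomial the least weight of its monomials defines a valuation on the purely transcendental extension. By Chevalley's theorem it extends to any algebraic extension, with values in the divisible hull of the original value group, and hence in $\R$.
\end{proof}

The next lemma says that a few landmarks at each point are enough to record the valuations of all differences.

\begin{lemma}\label{lem:landmarks}
Let $\nu$ be a valuation and let $Q$ be a set of at most $n$ points in $\R$ or $\R^d$. Then each $p\in Q$ can be given a set $\Gamma(p)\subseteq Q\setminus\{p\}$ of at most $\log n$ points so that, writing $\Sigma(p):=\{\nu(p-c):c\in\Gamma(p)\}$, any two distinct points $p,q\in Q$ satisfy one of the following:
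\begin{enumerate}[label=(\roman*)]
\item $\nu(p-q)\in\Sigma(p)\cap\Sigma(q)$;
\item after possibly exchanging $p$ and $q$, some $c\in\Gamma(p)$ has $\nu(q-c)>\nu(p-q)=\nu(p-c)$.
\end{enumerate}
In particular, $\nu(p-q)\in\Sigma(p)\cup\Sigma(q)$.
\end{lemma}

\begin{proof}
Start with every $\Gamma(p)$ empty and with the single cluster $Q$. Given a cluster $C$ with at least two points, let $\mu$ be the least value of $\nu(p-q)$ for $p,q\in C$. The relation $\nu(p-q)>\mu$ is an equivalence relation on $C$ with at least two classes. Choose a largest class $C_0$ and a point $c\in C_0$. Add $c$ to $\Gamma(p)$ for every $p\in C\setminus C_0$, and then repeat the process within each class. Whenever $\Gamma(p)$ grows, the cluster containing $p$ is at least halved in size, so $|\Gamma(p)|\leq\log n$.

Now consider the step at which $p$ and $q$ are separated, so that $\nu(p-q)=\mu$. If neither lies in $C_0$, then $\nu(p-c)=\nu(q-c)=\mu$ and (i) holds. If $q\in C_0$, then (ii) holds, and the case $p\in C_0$ is symmetric.
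\end{proof}

\begin{lemma}\label{lem:ratio}
Let $\nu$ be a valuation, let $S_0$ be a finite set, and let $(\lambda_s)_{s\in S_0}$ be real numbers that are linearly independent over $\Q$. Then there are sets $D(p)\subseteq S_0$, for $p\in P$, each of size $O(\log^2n)$, with the following property. If $p,q,p',q'\in P$ and $i,j\in\{1,\dots,d\}$ satisfy $p'_i\neq q'_i$ and
\[
\nu\left(\frac{p_j-q_j}{p'_i-q'_i}\right)=\lambda_s,
\]
then $s\in D(p)\cup D(q)\cup D(p')\cup D(q')$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:landmarks} to each of the $d$ coordinate projections of $P$. This gives sets $\Sigma(p)$, each of at most $d\log n$ real numbers, such that $\nu(p_j-q_j)\in\Sigma(p)\cup\Sigma(q)$ whenever $p_j\neq q_j$. Their union $\Sigma$ has at most $dn\log n$ elements.

\begin{claim}
Each $a\in\Sigma$ can be given a set $I(a)\subseteq S_0$ of size at most $\log|\Sigma|$, so that $s\in I(a)\cup I(b)$ whenever $a,b\in\Sigma$ and $a-b=\lambda_s$.
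\end{claim}

\begin{proof}
Choose $\Q$-linear maps $\phi_s:\R\to\Q$ with $\phi_s(\lambda_s)=1$ and $\phi_s(\lambda_{s'})=0$ for $s'\neq s$. Start with the trivial partition of $\Sigma$, and treat the elements $s\in S_0$ one at a time. At step $s$, split each current part according to the value of $\phi_s$, choose a largest piece of that part, and add $s$ to $I(a)$ for every $a$ in the other pieces. Whenever $I(a)$ grows, the part containing $a$ is at least halved, which gives the size bound. If $a-b=\lambda_s$, then $a$ and $b$ stay together until step $s$ and are separated at that step. At most one of them is in the chosen piece.
\end{proof}

Put $D(p):=\bigcup_{a\in\Sigma(p)}I(a)$. In the situation of the lemma, $a=\nu(p_j-q_j)$ lies in $\Sigma(p)\cup\Sigma(q)$, and $b=\nu(p'_i-q'_i)$ lies in $\Sigma(p')\cup\Sigma(q')$. Since $a-b=\lambda_s$, the claim completes the proof.
\end{proof}

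\subsection{Proof of Proposition \ref{prop:lists}}

An invertible linear change of coordinates with rational entries preserves genericity. We may therefore assume that the points of $P$ have distinct first coordinates. In this subsection we identify each direction determined by $P$ with the vector $s=(1,s_2,\dots,s_d)$ that spans it. A pair $pq$ with direction $s$ then satisfies
\begin{equation}\label{eq:length}
p-q=(p_1-q_1)s\qquad\text{and}\qquad\|p-q\|=|p_1-q_1|\,\|s\|.
\end{equation}
For disjoint sets $A$ and $B$ of such directions, an \emph{$(A,B)$-triple} is an isosceles triple in which one leg has direction in $A$ and the other has direction in $B$.

\begin{lemma}\label{lem:step}
Let the norm be generic, and let $A$ and $B$ be disjoint sets of directions determined by $P$, with $N:=|A|+|B|\geq1$. Then there are a set $S_0\subseteq A\cup B$ with $|S_0|\geq N/(4d)$ and a system of lists of size $O(\log^2n)$ which marks at least one leg of every $(A,B)$-triple that uses a direction in $S_0$.
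\end{lemma}

\begin{proof}
Assume that $|A|\geq|B|$, and let $F$ be the field generated by the vectors in $A\cup B$. Either the slopes or the lengths of these vectors will supply many independent numbers.

\medskip\noindent\emph{Case 1: $\trdeg F\geq N/4$.}
Choose a transcendence basis of $F$ from among the coordinates $s_j$. For some $j$ we obtain a set $S_0\subseteq A\cup B$ of at least $N/(4d)$ directions such that the numbers $(s_j)_{s\in S_0}$ are algebraically independent. By Lemma~\ref{lem:valuation}, there is a valuation for which the numbers $\lambda_s:=\nu(s_j)$, for $s\in S_0$, are linearly independent over $\Q$. A pair $pq$ with direction $s\in S_0$ has $(p_j-q_j)/(p_1-q_1)=s_j$. Hence the lists from Lemma~\ref{lem:ratio} mark every such pair.

\medskip\noindent\emph{Case 2: $\trdeg F<N/4$.}
Let $F':=F(\|s\|:s\in B)$, so that $\trdeg F'<3N/4$. The field $F'(\|s\|:s\in A)$ contains the coordinates of the $N$ pairwise non-parallel unit vectors $s/\|s\|$ with $s\in A\cup B$. By genericity its transcendence degree is at least $N$. Hence there is a set $S_0\subseteq A$ with $|S_0|\geq N/4$ such that the numbers $(\|s\|)_{s\in S_0}$ are algebraically independent over $F'$. Take a valuation $\nu$, trivial on $F'$, for which the numbers $\lambda_s:=\nu(\|s\|)$, for $s\in S_0$, are distinct. Note that $\nu(s)=0$ for every vector $s\in A\cup B$.

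Say that $s\in A\cup B$ \emph{leads} a non-zero vector $w$ if $\nu(w-\rho s)>\nu(w)$ for some $\rho\in\R$.

\begin{claim}
Each non-zero vector is led by at most one $s\in A\cup B$.
\end{claim}

\begin{proof}
Suppose that $\nu(w-\rho s)$ and $\nu(w-\rho's')$ both exceed $\nu(w)$. Then $\nu(\rho)=\nu(\rho s)=\nu(w)$ and $\nu(\rho s-\rho's')>\nu(w)$. Looking at the first coordinate gives $\nu(\rho-\rho')>\nu(w)$. Therefore
\[
\rho(s-s')=(\rho s-\rho's')-(\rho-\rho')s'
\]
has valuation greater than $\nu(\rho)$, and so $\nu(s-s')>0$. The coordinates of $s-s'$ lie in $F$, on which $\nu$ is trivial, so $s=s'$.
\end{proof}

Apply Lemma~\ref{lem:landmarks} to $P$. Let $D(p)$ consist of the directions that lead some vector $p-c$ with $c\in\Gamma(p)$, together with all $s\in S_0$ such that $\lambda_s$ is a difference of two elements of $\Sigma(p)$. Then $|D(p)|\leq\log n+\log^2n$.

Let $(x;y,z)$ be an isosceles triple in which $xy$ has direction $s\in S_0$ and $xz$ has direction $s'\in B$. Suppose first that one of its legs, say $pq$, satisfies alternative (ii) of Lemma~\ref{lem:landmarks}. Since $(p-c)-(p-q)=q-c$, the direction of $pq$ leads $p-c$, and so $pq$ is marked.

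Otherwise both legs satisfy alternative (i), and so $\nu(x-y)$ and $\nu(x-z)$ both lie in $\Sigma(x)$. By \eqref{eq:length} we have $|x_1-y_1|\,\|s\|=|x_1-z_1|\,\|s'\|$. As $\|s'\|\in F'$, this gives
\[
\nu(x-z)-\nu(x-y)=\nu(x_1-z_1)-\nu(x_1-y_1)=\nu(\|s\|)-\nu(\|s'\|)=\lambda_s.
\]
Hence $s\in D(x)$, and $xy$ is marked.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lists}]
Fix a partition $(A,B)$ of the at most $n^2$ directions determined by $P$. Apply Lemma~\ref{lem:step}, delete $S_0$ from $A$ and $B$, and repeat. Each round removes a proportion at least $1/(4d)$ of the directions that remain, so there are $O(\log n)$ rounds. The union of the lists has size $O(\log^3n)$ and marks a leg of every $(A,B)$-triple.

Now label the directions by distinct binary strings of length $\lceil2\log n\rceil$, so that each position in the string defines a partition. The legs of an isosceles triple have different directions, and these are separated by one of the partitions. The union of the lists over all these partitions is as required.
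\end{proof}

\subsection{Proof of Proposition \ref{prop:rich}}

\begin{proof}[Proof of Proposition~\ref{prop:rich}]
Choose a unit vector $w_\ell$ parallel to each $\ell\in\mathcal R$, and let $F$ be the field that these vectors generate. Then $\trdeg F\leq d|\mathcal R|$. Choose also a unit vector $u_s$ in each direction $s$ determined by $P$.

Let $S$ be any set of more than $2d|\mathcal R|$ of these directions. By genericity, the vectors $(u_s)_{s\in S}$ generate an extension of $F$ of transcendence degree at least $|S|-d|\mathcal R|\geq|S|/2$. So there are an index $j$ and a set $S_0\subseteq S$ with $|S_0|\geq|S|/(2d)$ such that the $j$-th coordinates of the vectors $(u_s)_{s\in S_0}$ are algebraically independent over $F$. Take a valuation $\nu$, trivial on $F$, for which the valuations $\lambda_s$ of these coordinates are \emph{negative} and linearly independent over $\Q$. Let $D$ be the lists given by Lemma~\ref{lem:ratio}.

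Call an isosceles triple $(x;y,z)$ \emph{bad} if $x$ and $z$ span a line $\ell\in\mathcal R$, and $xy$ is unmarked and has direction $s\in S_0$. Writing $w=w_\ell$ and $u=u_s$, there are a real number $r\neq0$ and a sign $\sigma\in\{-1,1\}$ such that
\begin{equation}\label{eq:triple}
x=z-rw,\qquad y=x+\sigma ru.
\end{equation}
Choose $i$ with $w_i\neq0$. Then $(y_j-x_j)/(z_i-x_i)=\sigma u_j/w_i$ has valuation $\lambda_s$. So $s\in D(x)\cup D(y)\cup D(z)$, and as $xy$ is unmarked we must have $s\in D(z)$.

\begin{claim}
A bad triple is determined by $(\ell,z,s,\sigma)$.
\end{claim}

\begin{proof}
Suppose that two different bad triples $(x;y,z)$ and $(x';y',z)$ have the same data. Their parameters $r$ and $r'$ in \eqref{eq:triple} differ, and
\[
x-x'=(r'-r)w,\qquad y-y'=(r'-r)(w-\sigma u).
\]
Since $w_i,w_j\in F$, we have $\nu(w_i)=0$ and $\nu(w_j)\geq0>\lambda_s=\nu(u_j)$. Therefore
\[
\nu\left(\frac{y_j-y'_j}{x_i-x'_i}\right)=\nu\left(\frac{w_j-\sigma u_j}{w_i}\right)=\lambda_s.
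\]
By Lemma~\ref{lem:ratio}, $s$ lies in $D(x)\cup D(y)\cup D(x')\cup D(y')$. Then $xy$ or $x'y'$ is marked, a contradiction.
\end{proof}

The number of bad triples is thus at most
\[
2\sum_{\ell\in\mathcal R}\ \sum_{z\in\ell\cap P}|D(z)|\ll\log^2n\sum_{\ell\in\mathcal R}|\ell\cap P|.
\]
Now start with $S$ equal to the set of all directions determined by $P$, and repeatedly delete $S_0$ as above. After $O(\log n)$ rounds we are left with a set $S^*$ of at most $2d|\mathcal R|$ directions. Take the union of the lists from all rounds. Every triple counted in the proposition was bad in the round when the direction of $xy$ was deleted, so summing over the rounds gives the result.
\end{proof}

\section{Constructing tight sets}\label{sec:tight}

In this section the norm is arbitrary. We begin with the configuration that is responsible for the term $n\sqrt t$.

\begin{remark}\label{rem:cross}
Let $1\leq t\leq n/4$, and put $q=\lfloor\sqrt t\rfloor$ and $L=\lfloor n/(2q)\rfloor\geq2q$. Given non-parallel unit vectors $u$ and $w$, consider the at most $n$ points $au+bw$, where $1\leq a,b\leq L$ are integers with $\min\{a,b\}\leq q$. If $x$ is one of the $q^2$ points with $a,b\leq q$, then $x+ku$ and $x+kw$ both belong to the set for $1\leq k\leq L-q$. Hence $\loss(x)\geq L/2$. Adding points or pins cannot decrease the total loss. So for every norm, every $n\geq4$ and every $1\leq t\leq n$, the sum in Theorem~\ref{thm:average} can be $\Omega(n\sqrt t)$.
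\end{remark}

Taking $t=n^{2/3}$ here does not prove Theorem~\ref{thm:tight}, because the far corners of the two arms can still have almost $n$ distances. The idea is to close the configuration up. We run arms along the sides and long diagonals of a hexagon, and place a six-pointed star at each vertex. Points in the stars lose distances because two arms leave in different directions. Points in the arms lose distances because they are midpoints of many pairs, and near the end of an arm these pairs use the tips of the star.

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Fix a unit vector $u$ and a two-dimensional subspace containing it. As $w$ moves along the unit circle of this subspace from $u$ to $-u$, the value of $\|u+w\|$ passes from $2$ to $0$. So there is a unit vector $w\neq\pm u$ with $\|u+w\|=1$. We identify the subspace linearly with $\{a\in\R^3:a_1+a_2+a_3=0\}$ in such a way that $u$, $w$ and $-u-w$ become
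\[
e_1=(0,1,-1),\qquad e_2=(-1,0,1),\qquad e_3=(1,-1,0).
\]
These three vectors have norm $1$. Let $\Lambda$ be the lattice of integer points of this plane, and read indices modulo $3$.

Let $m\geq2$ be an integer. The \emph{vertices} of the construction are the six points $\pm10m^2e_i$. Its \emph{edges} are the nine segments joining $10m^2e_i$ to $-10m^2e_j$. Each vertex lies on one edge parallel to each of $e_1$, $e_2$ and $e_3$. Six edges have length $10m^2$ and three have length $20m^2$.

Consider an edge from $h$ to $h'=h+\varepsilon Le_i$, where $\varepsilon=\pm1$ and $L$ is its length. It defines affine coordinates
\[
\alpha(p):=p_i-h_i,\qquad\tau(p):=\varepsilon(p_{i+1}-h_{i+1}),
\]
which identify $\Lambda$ with $\Z^2$. Adding $\varepsilon e_i$ to a point fixes $\alpha$ and increases $\tau$ by $1$. The \emph{arm} of this edge is
\[
\big\{p\in\Lambda:|\alpha(p)|\leq m,\ \ m^2\leq\tau(p)\leq L-m^2\big\}.
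\]
Exchanging $h$ and $h'$ replaces $\tau$ by $L-\tau$, and so gives the same arm. The \emph{star} at a vertex $h$ is
\[
\big\{h+a: a\in\Lambda,\text{ and }|a_i|\leq m\text{ for at least two indices }i\big\}.
\]
Note that every such $a$ has $|a_i|\leq2m$ for all $i$. Let $P_m$ be the union of the nine arms and the six stars. Parallel arms are disjoint, two non-parallel arms share $O(m^2)$ points, and each star has $O(m^2)$ points. Hence, with absolute implied constants,
\begin{equation}\label{eq:size}
|P_m|=(2m+1)\big(6(8m^2+1)+3(18m^2+1)\big)+O(m^2)=204m^3+O(m^2).
\end{equation}

\begin{claim}
For every $x\in P_m$ there are at least $m^2/2$ pairwise disjoint pairs of points of $P_m$, each consisting of two distinct points at the same distance from $x$.
\end{claim}

\begin{proof}
Suppose first that $x=h+a$ lies in a star, with $|a_i|,|a_j|\leq m$ and $i\neq j$. In the coordinates of the edge leaving $h$ parallel to $e_i$, we have $|\alpha(x)|\leq m$ and $|\tau(x)|\leq2m\leq m^2$. So for each integer $k$ with $2m^2\leq k\leq8m^2$, the point $x+\varepsilon ke_i$ lies in the arm of that edge, at distance $k$ from $x$. The same holds for the edge parallel to $e_j$. This gives more than $6m^2$ pairs.

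Now suppose that $x$ lies in the arm of an edge parallel to $e_i$, and choose the end $h$ so that $\tau(x)\leq L/2$. If $\tau(x)\geq2m^2$, then the pairs $\{x-ke_i,\,x+ke_i\}$ with $1\leq k\leq m^2$ lie in the same arm, and we are done.

It remains to treat the case $m^2\leq\tau(x)<2m^2$. Consider the points $z=h+a$ with $a\in\Lambda$ and $|a_{i+1}|,|a_{i+2}|\leq m$, all of which lie in the star at $h$. The reflected point $y=2x-z$ has
\[
2m^2-m\leq\tau(y)\leq4m^2+m\qquad\text{and}\qquad\alpha(y)=2\alpha(x)-a_i.
\]
So $y$ lies in the arm whenever $|2\alpha(x)-a_i|\leq m$. The number of such $a$ is unchanged when $\alpha(x)$ changes sign, so we may assume that $0\leq\alpha(x)\leq m$. For $0\leq k\leq m$, the value $a_i=2\alpha(x)-k$ is allowed and satisfies $|a_i|\leq2m-k$. It therefore arises from $2m+1-|a_i|\geq k+1$ choices of $(a_{i+1},a_{i+2})$. Summing over $k$ gives at least $m^2/2$ pairs $\{z,y\}$ with midpoint $x$. They are disjoint, since $\tau(z)\leq m<\tau(y)$ for all of them.
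\end{proof}

Given a large $n$, choose $m$ with $205m^3\leq n<205(m+1)^3$. By \eqref{eq:size} we have $0\leq n-|P_m|\leq2m^3$. In the coordinates of one edge of length $10m^2$, consider the points $(\alpha,\tau+\frac12)$, where $\alpha$ and $\tau$ are integers with $|\alpha|\leq m$ and $2m^2\leq\tau<8m^2$. There are more than $12m^3$ of these, and none lies in $\Lambda$. Each is the midpoint of the $m^2$ pairs $\{(\alpha,\tau-k),(\alpha,\tau+1+k)\}$ with $0\leq k<m^2$, all of which lie in the arm. Add $n-|P_m|$ of these points to $P_m$ to obtain a set $P$ of exactly $n$ points.

Every $x\in P$ now has at least $m^2/2$ disjoint equidistant pairs. Deleting one point from each pair does not change the set of distances from $x$, so $|\Delta_x(P)|\leq n-m^2/2$. As $2\cdot205^{2/3}<70$, we have $m^2/2\geq n^{2/3}/70$ for all sufficiently large $n$.
\end{proof}

\section{Concluding remarks}\label{sec:conclude}

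\subsection{The second-order constant}

The constants in Theorems~\ref{thm:main} and~\ref{thm:tight} do not depend on the dimension, and we have not tried to optimise them. It would be interesting to know whether the answer to Problem~\ref{prob:pinned} for most $d$-norms has the form $n-(c+o(1))n^{2/3}$, and if so whether $c$ depends on $d$.

\subsection{The total loss}

Theorem~\ref{thm:average} and Remark~\ref{rem:cross} determine the largest possible total loss of $t$ pins up to a constant factor when $\log^8n\leq t\leq n/\log^{24}n$. Outside this range they leave a polylogarithmic gap. The most natural case is $t=n$, where we expect that no logarithm is needed.

\begin{conjecture}
Let $d\geq2$. For most $d$-norms, every set $P$ of $n$ points satisfies $\sum_{x\in P}\loss(x)\ll n^{3/2}$.
\end{conjecture}

\subsection{Graphs other than stars}

Corollary~\ref{cor:graphs} shows that, in a typical norm, arithmetic progressions minimise the number of edge-length vectors of a connected graph up to a constant factor. For stars they do so asymptotically. We do not know whether they are asymptotically optimal for every connected graph.

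\end{document}
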